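\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A First-Moment Proof of the Age Bound for Multi-Message Coded Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the status update system of Buyukates and Ulukus, where updates have exponential transmission delays of rate $\lambda$ and are processed by $n$ workers with i.i.d.~shifted exponential computation times. Their main theorem states that a multi-message MDS (MM-MDS) code with $\ell$ subtasks per worker has average age $\frac{2}{\lambda}+O\left(\frac{1}{\ell n}\right)$ when a fixed fraction, strictly between $0$ and $1$, of each level of subtasks is completed. We prove this with a short renewal calculation and one application of Markov's inequality. The bound holds for every $n$. Its constant is explicit and, as in the original, depends on the level fractions; this dependence cannot be removed. For fixed $\ell\geq2$ and fixed code rate, the law of large numbers then gives the leading term and shows that MM-MDS coding beats the uncoded scheme, repetition coding, and MDS coding of the same rate for large $n$. We also prove that, for fixed $\ell$, minimizing the age and minimizing the mean computation time are equivalent up to an error $o(1/n)$.
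\end{abstract}

\section{Introduction}

Age of information measures how stale a monitor's knowledge of a source is \cite{Kaul12}. It has been computed for many queueing models, including servers that drop arrivals while busy \cite{Najm17} and systems in which an update must be processed after it is transmitted \cite{Gong19}. When the processing is shared among many workers, the slowest of them delay the result. Coding reduces this delay \cite{Lee18}, and letting each worker return several partial results reduces it further \cite{Ozfatura18}.

Buyukates and Ulukus \cite{BU19} study the age in such a system, with exponential transmission delays and shifted exponential computation times. Their main result \cite[Theorem 4]{BU19} is that the MM-MDS coded scheme has age $\frac2\lambda+O\left(\frac1{\ell n}\right)$, provided that, for each $m\leq\ell$, a fraction $\alpha_m\in(0,1)$ of the workers complete their $m$th subtask. Their argument sorts the subtasks into $\ell$ levels, replaces the order statistics of each level by their means, and compares the levels in pairs. The errors made in these replacements are not estimated.

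The closest other analyses count the results received by a given time. Reference \cite{Ozfatura18} uses this count to write the distribution of the completion time as a multinomial sum. Reference \cite{HCMM}, for one message per worker, approximates the completion time by the instant at which the expected count reaches the decoding threshold. To control the mean, it needs a failure probability of $o(1/n)$ and a decomposition into three events. Reference \cite{BPCC} extends this formulation to multiple messages. For its optimized load allocation, it finds the limiting mean completion time and compares it with that of a single message. We take the counting viewpoint and the threshold instant from these works.

In this paper, we count the \emph{unfinished} subtasks. The mean of this count decays exponentially in time, so Markov's inequality alone bounds the entire tail of the computation time. This proves the main theorem of \cite{BU19} for every $n$, with no moments of order statistics, no comparison of levels, and no concentration inequality. The whole proof consists of Lemma~\ref{lem:age} and part (a) of Theorem~\ref{thm:main}.

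We then recover the other conclusions of \cite{BU19} for fixed $\ell$ and large $n$: the leading term of the age, the ranking of the schemes, and the equivalence of age minimization and computation time minimization, which we prove with error $o(1/n)$. We also make two corrections. The constant in $O\left(\frac1{\ell n}\right)$ cannot be uniform in $\ell$ at a fixed code rate. In addition, for a zero-wait source, the age formula of \cite{BU19} omits a term that doubles the leading part of the excess over $\frac2\lambda$. Our proofs cover the formula both with and without this term.

\section{System Model and Age Metric}\label{sec:model}

We use the model of \cite{BU19}, with fixed parameters $\lambda,c,\mu>0$. A source sends packets to a computation unit (CU) over a link whose delays are i.i.d.~exponential with rate $\lambda$. The CU accepts a packet if it is idle and drops it otherwise. An accepted packet is processed for a time $S$, after which the result is delivered instantly.

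A \emph{zero-wait} source generates a new packet whenever the previous one reaches the CU. A \emph{stop-and-wait} source generates a new packet whenever a result is delivered. The first is the main model of \cite{BU19}, and the second appears in its footnote 1. We treat them together by setting $\kappa=2$ for zero-wait and $\kappa=1$ for stop-and-wait.

The CU has $n$ workers. For each accepted packet, independently of everything else, they draw i.i.d.~times $X_1,\ldots,X_n$ with distribution function $F$, where
\begin{align}
\bar F(x)=1-F(x)=\min\{1,e^{-\mu(x-c)}\}.
\end{align}
If the task is split into $k$ pieces, worker $i$ spends time $X_i/k$ on each of its subtasks. The schemes are as follows.
\begin{itemize}
\item \emph{Repetition coded:} Here $k$ divides $n$, and each piece is given to its own group of $n/k$ workers. The time $S$ is the first instant at which every group has returned a result. The \emph{uncoded} scheme is the case $k=n$.
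\item \emph{MM-MDS coded:} Each worker has $\ell$ coded subtasks, and any $k$ results suffice, where $1\leq k<n\ell$. Thus $kS$ is the $k$th smallest of the $n\ell$ numbers $mX_i$, $1\leq m\leq\ell$, $1\leq i\leq n$. We call $m$ the level and $k/(n\ell)$ the rate. The \emph{MDS coded} scheme is the case $\ell=1$.
\end{itemize}

The age $\Delta(t)$ is the time elapsed since the generation of the most recently delivered packet. The average age is $\Delta=\lim_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt$.

\section{Age of the Task Distribution Schemes}\label{sec:age}

We first reduce the age to the moments of $S$, using the usual area calculation \cite{Kaul12,Najm17}.

\begin{lemma}\label{lem:age}
If $E[S^2]<\infty$, then $\Delta$ exists almost surely, and
\begin{align}
\Delta-\frac2\lambda\geq E[S],\qquad
\left|\Delta-\frac2\lambda-\kappa E[S]\right|\leq\frac\lambda2E[S^2].\label{eq:age}
\end{align}
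\end{lemma}

\begin{Proof}
The time between deliveries $j-1$ and $j$ is $Y_j=Z_j+S_j$, where $Z_j$ is the idle time. Let $B_j$ be the age, at delivery $j$, of the packet then in transit. By memorylessness, the triples $(Z_j,S_j,B_j)$ are i.i.d., and $Z_j$ is exponential with rate $\lambda$ and independent of $S_j$.

Just after delivery $j$ the age is $B_{j-1}+Y_j$. The area under $\Delta(t)$ until the next delivery is therefore $(B_{j-1}+Y_j)Y_{j+1}+\frac12Y_{j+1}^2$. These areas are i.i.d.~along each residue class of $j$ modulo $3$, so the strong law of large numbers gives
\begin{align}
\Delta=E[B]+E[Y]+\frac{E[Y^2]}{2E[Y]}
=\frac2\lambda+E[S]+E[B]+\frac{E[S^2]}{2E[Y]},\label{eq:exact}
\end{align}
where we used $E[Y]=\frac1\lambda+E[S]$ and $E[Y^2]=\frac2\lambda E[Y]+E[S^2]$. The last term of (\ref{eq:exact}) lies between $0$ and $\frac\lambda2E[S^2]$.

For stop-and-wait, $B=0$. For zero-wait, the arrivals at the CU are Poisson, and $B>u$ exactly when $u<S$ and there is no arrival in the last $u$ time units of the computation. Hence $E[B\mid S]=\int_0^Se^{-\lambda u}du$, which lies between $S-\frac\lambda2S^2$ and $S$. In both cases (\ref{eq:age}) follows.
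\end{Proof}

Equation (7) of \cite{BU19} is (\ref{eq:exact}) with $B=0$, so it corresponds to $\kappa=1$. For zero-wait, the accepted packet is already in transit when the CU becomes idle, and its mean transmission delay is $\frac1\lambda+E[B]$.

\subsection{Uncoded and Repetition Coded Schemes}

We include the standard calculation for these schemes \cite{Lee18,BU19} for the sake of comparison.

\begin{theorem}\label{thm:rep}
For the repetition coded scheme with $k=\alpha n$ dividing $n$ and $\alpha\in(0,1]$ fixed, $\Delta=\frac2\lambda+O\left(\frac{\log n}{n}\right)$. For every divisor $k$ of $n$, $\Delta-\frac2\lambda\geq\frac{1+\log(c\mu n)}{\mu n}$.
\end{theorem}

\begin{Proof}
The variable $S-c/k$ is the maximum of $k$ independent exponentials of rate $n\mu$. By memorylessness, it is a sum of independent exponentials of rates $jn\mu$, $1\leq j\leq k$. Thus, with $H_k=\sum_{j\leq k}1/j$,
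\begin{align}
E[S]=\frac ck+\frac{H_k}{n\mu},\qquad \mathrm{Var}[S]\leq\frac2{(n\mu)^2}.\label{eq:rep}
\end{align}
Both claims follow from Lemma~\ref{lem:age}. For the second, note that $H_k\geq\log k$ and that $\frac ck+\frac{\log k}{n\mu}$ is minimized over real $k>0$ at $k=c\mu n$.
\end{Proof}

\subsection{MDS and MM-MDS Coded Schemes}

The expected number of subtasks that one worker finishes by time $t/k$ is
\begin{align}
g(t)=\sum_{m=1}^{\ell}F(t/m).
\end{align}
This function is continuous, vanishes on $[0,c]$, and increases strictly from $0$ to $\ell$ on $[c,\infty)$. For $\alpha\in(0,1)$, define $\tau=\tau_\ell(\alpha)>c$ and the level fractions $\alpha_m$ by
\begin{align}
g(\tau)=\alpha\ell,\qquad\alpha_m=F(\tau/m).\label{eq:tau}
\end{align}
In particular, $\tau=c+\frac1\mu\log\frac1{1-\alpha_1}$.

These are the fractions of \cite{BU19}, where they are specified by $(1-\alpha_m)^m=e^{\mu c}(1-\alpha_{m-1})^{m-1}$ and $\sum_m\alpha_m=\alpha\ell$. Indeed, the recursion says that $(1-\alpha_m)^m=e^{\mu(mc-t)}$ for a single number $t$. For positive $\alpha_m$ this means $\alpha_m=F(t/m)$, and the sum then forces $t=\tau$. Part (a) below is therefore \cite[Theorem 4]{BU19} with an explicit constant, and its case $\ell=1$ is \cite[Theorem 3]{BU19}.

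\begin{theorem}\label{thm:main}
Consider the MM-MDS coded scheme of Section~\ref{sec:model} with $\ell\geq1$, and let $0<\alpha<1$.

(a) Suppose that $k=\alpha n\ell$ and that $\alpha_m>0$ for all $m\leq\ell$. Then, for every such $n$ and $\ell$,
\begin{align}
0\leq\Delta-\frac2\lambda\leq\frac{\kappa C}{\ell n}+\frac{\lambda C^2}{(\ell n)^2},\qquad
C=\frac1\alpha\left(1+\frac1{\mu c}\right)\left(c+\frac1\mu\log\frac1{1-\alpha_1}\right).\label{eq:main}
\end{align}

(b) Suppose that $\ell$ is fixed, $n\to\infty$ and $k/(n\ell)\to\alpha$. Then, whether or not all $\alpha_m$ are positive,
\begin{align}
nE[S]\to\theta_\ell(\alpha),\qquad n\left(\Delta-\frac2\lambda\right)\to\kappa\,\theta_\ell(\alpha),
\qquad\text{where }\ \theta_\ell(\alpha)=\frac{\tau_\ell(\alpha)}{\alpha\ell}.
\end{align}

(c) For $\ell\geq2$, we have $\theta_\ell(\alpha)<\theta_1(\alpha)$.
\end{theorem}

\begin{Proof}
(a) Let $R(t)$ be the number of pairs $(i,m)$ with $mX_i>t$. Then
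\begin{align}
kS>t\iff R(t)>n\ell-k.\label{eq:count}
\end{align}
Put $t_0=\max\{\tau,\ell c\}$. Since $t_0/m\geq c$ for every $m\leq\ell$, we have, for $u\geq0$,
\begin{align}
E[R(t_0+u)]=n\sum_{m=1}^{\ell}e^{-\mu u/m}\bar F(t_0/m)
\leq e^{-\mu u/\ell}\,n\sum_{m=1}^{\ell}\bar F(\tau/m)=e^{-\mu u/\ell}(n\ell-k).
\end{align}
Markov's inequality and (\ref{eq:count}) give
\begin{align}
P(kS>t_0+u)\leq e^{-\mu u/\ell}.\label{eq:tail}
\end{align}
So $kS$ is stochastically at most $t_0$ plus an exponential of mean $\ell/\mu$. With $L=t_0+\ell/\mu$, this yields
\begin{align}
E[S]\leq L/k,\qquad E[S^2]\leq2(L/k)^2.\label{eq:moments}
\end{align}
Now $\alpha_\ell>0$ means $\tau>\ell c$. Hence $L\leq\tau\left(1+\frac1{\mu c}\right)$, that is, $L/k\leq C/(\ell n)$. Lemma~\ref{lem:age} gives (\ref{eq:main}).

(b) The count $R(t)$ is a sum of $n$ bounded i.i.d.~terms, one per worker, so $R(t)/n\to\ell-g(t)$ in probability. Also $(n\ell-k)/n\to\ell-g(\tau)$. By (\ref{eq:count}), $P(kS>t)$ tends to $1$ for $t<\tau$ and to $0$ for $t>\tau$.

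The bounds (\ref{eq:tail}) and (\ref{eq:moments}) did not use the positivity of the $\alpha_m$. They apply at the rate $k/(n\ell)$, for which $t_0$ stays bounded. Dominated convergence therefore gives $E[kS]=\int_0^\infty P(kS>t)\,dt\to\tau$. Since $E[S^2]=O(n^{-2})$, Lemma~\ref{lem:age} gives the limit for the age.

(c) Let $x=\tau_1(\alpha)$, so that $F(x)=\alpha$. Then $g(\ell x)=\sum_mF(\ell x/m)>\alpha\ell$, because every term is at least $\alpha$ and the first is larger. Hence $\tau_\ell(\alpha)<\ell x$.
\end{Proof}

For fixed $\ell\geq2$, fixed rate and large $n$, Theorems~\ref{thm:rep} and~\ref{thm:main} show that MM-MDS coding has strictly smaller age than MDS coding of the same rate. Both have smaller age than the uncoded scheme and every repetition code.

In the setting of (b), the random number $k_m$ of level $m$ subtasks completed by time $S$ does satisfy $k_m/n\to\alpha_m$ in probability. Indeed, $kS\to\tau$ in probability. So, with probability tending to one, $k_m/n$ lies between the fractions of workers with $mX_i\leq\tau-\epsilon$ and with $mX_i\leq\tau+\epsilon$. These tend to $F((\tau\mp\epsilon)/m)$, and $\epsilon>0$ is arbitrary.

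The constant $C$ contains the same factor $\tau/\alpha$ as \cite[eq.~(29)]{BU19}, and this factor grows with $\ell$ when the rate is fixed. No proof can avoid this. Some worker supplies at least $k/n$ of the results and spends at least $c/k$ on each, so
\begin{align}
\Delta-\frac2\lambda\geq E[S]\geq\frac cn\qquad\text{for all $k$ and $\ell$}.
\end{align}
The bound $O\left(\frac1{\ell n}\right)$ is thus false if its constant may depend only on $\alpha,\lambda,c,\mu$.

\section{Optimizing Age over the Code Parameter}\label{sec:opt}

Theorem 5 of \cite{BU19} asserts that minimizing $\Delta$ over $k$ is equivalent, for large $n$, to minimizing $E[S]$. Its proof neglects the variance of $S$. We use instead a second moment bound that holds for all $k$ at once. It is a weak form of the closure properties of distributions with increasing failure rate average \cite{BEM66,BS80}, and it has a direct proof.

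\begin{lemma}\label{lem:second}
For every scheme of Section~\ref{sec:model} and all $n,k,\ell$, we have $E[S^2]\leq4E[S]^2$.
\end{lemma}

\begin{Proof}
Write $S=f(X)$ with $X=(X_1,\ldots,X_n)$. The function $f$ is nonnegative, is nondecreasing in each coordinate, and satisfies $f(2x)=2f(x)$. Let $X'$ be an independent copy of $X$, and set $W_i=2\min\{X_i,X_i'\}-c$. Then $W$ has the same law as $X$, and it is coordinatewise at most both $2X$ and $2X'$. Hence $f(W)^2\leq4f(X)f(X')$, and we take expectations.
\end{Proof}

\begin{theorem}\label{thm:opt}
Fix $n$ and one of the coded schemes, including its load $\ell$. Let $k_S$ minimize $E[S]$, with minimum value $s$, and let $k_\Delta$ minimize $\Delta$. If $\lambda s\leq1$, then
\begin{align}
0\leq\Delta(k_S)-\Delta(k_\Delta)\leq34\lambda s^2,\qquad
0\leq E[S(k_\Delta)]-s\leq34\lambda s^2.\label{eq:gaps}
\end{align}
As $n\to\infty$, both gaps are $O\left(\frac{\log^2n}{n^2}\right)$ for repetition codes, and $O\left(\frac1{n^2}\right)$ for MDS codes and for MM-MDS codes with fixed $\ell$.
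\end{theorem}

\begin{Proof}
Let $\delta=\Delta-\frac2\lambda$ and $s'=E[S(k_\Delta)]$. By the two lemmas, every code satisfies
\begin{align}
\delta\geq E[S],\qquad|\delta-\kappa E[S]|\leq2\lambda E[S]^2.\label{eq:uniform}
\end{align}
Thus $s\leq s'\leq\delta(k_\Delta)\leq\delta(k_S)\leq4s$. Applying (\ref{eq:uniform}) again,
\begin{align}
\kappa s'-32\lambda s^2\leq\delta(k_\Delta)\leq\delta(k_S)\leq\kappa s+2\lambda s^2,
\end{align}
which gives (\ref{eq:gaps}). Finally, $s=O\left(\frac{\log n}{n}\right)$ for repetition codes by (\ref{eq:rep}) with $k=n$, and $s=O\left(\frac1n\right)$ for the other codes by Theorem~\ref{thm:main}(b).
\end{Proof}

The equivalence is asymptotic, as it is in \cite{BU19}; we do not claim that the integers $k_S$ and $k_\Delta$ coincide. The error is small enough to identify the limiting optimal rates.

\begin{corollary}\label{cor:opt}
Consider the MM-MDS coded scheme with fixed $\ell\geq1$, and let
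\begin{align}
\theta_\ell^*=\min_{t>c}\frac{t}{g(t)}.\label{eq:onevar}
\end{align}
For both $k=k_S$ and $k=k_\Delta$, we have $n\left(\Delta-\frac2\lambda\right)\to\kappa\theta_\ell^*$ as $n\to\infty$, and every limit point of $k/n$ equals $g(t^*)$ for some minimizer $t^*$ of (\ref{eq:onevar}). Moreover, $\theta_\ell^*<\theta_1^*$ for $\ell\geq2$.
\end{corollary}

\begin{Proof}
The function $\theta_\ell(\alpha)=\tau/g(\tau)$ is continuous on $(0,1)$ and tends to infinity at both ends. It therefore attains its minimum $\theta_\ell^*$ at some $\alpha^*$. Comparison with $k=\lfloor\alpha^*n\ell\rfloor$ shows that $\limsup nE[S]\leq\theta_\ell^*$ for $k_S$. By Theorem~\ref{thm:opt}, the same holds for $k_\Delta$.

Take any subsequence along which the rate converges, say to $\alpha$. Then $\alpha\neq0$, since $S\geq c/k$. Also $\alpha\neq1$: as $kS$ is nondecreasing in $k$, we would otherwise have $\liminf E[kS]\geq\tau_\ell(\beta)$ for every $\beta\in(0,1)$, and hence $nE[S]\to\infty$. So Theorem~\ref{thm:main}(b) applies along the subsequence and forces $\theta_\ell(\alpha)=\theta_\ell^*$. This proves the first two claims. The last follows from Theorem~\ref{thm:main}(c) at the optimal MDS rate.
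\end{Proof}

Problem (\ref{eq:onevar}) has one variable, whereas the constrained problem \cite[eq.~(36)]{BU19} has $\ell+1$. A corresponding one-variable condition for the completion time appears in \cite{BPCC}. For $\ell=1$, the minimizer is the unique root $t>c$ of $(1+\mu t)e^{-\mu(t-c)}=1$. This gives the rate $\alpha^*=1+1/W_{-1}(-e^{-\mu c-1})$ of \cite{Lee18}, where $W_{-1}$ is the lower branch of the Lambert function.

For repetition codes, Theorem~\ref{thm:opt} and (\ref{eq:rep}) show that $k_\Delta$ minimizes $cn/k+H_k/\mu$ over the divisors of $n$, up to $o(1)$. The continuous relaxation, with $\log k$ in place of $H_k$, has the solution $k=\min\{1,c\mu\}\,n$ found in \cite{Lee18}.

\section{Numerical Results}

We evaluate (\ref{eq:onevar}) for $c=\mu=1$. For $\ell=1$, the minimizer is $t^*\approx2.146$, with $\alpha^*\approx0.682$ and $\theta_1^*\approx3.146$. This is consistent with the optimum $k=69$ reported in \cite{BU19} for $n=100$.

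For $\ell=2$, the minimizer solves $(1+t)e^{1-t}+(1+t/2)e^{1-t/2}=2$ with $t>2$. This gives $t^*\approx3.068$, $\alpha^*\approx0.644$ and $\theta_2^*\approx2.383$. Under either source policy, a second message per worker thus lowers the optimal value of $\Delta-\frac2\lambda$ by about $24\%$ for large $n$.

\section{Conclusions}

For exponential transmission delays and shifted exponential computation times, the MM-MDS age bound of \cite{BU19} follows from a renewal calculation and Markov's inequality for the number of unfinished subtasks. For a fixed load, the same count gives the leading term of the age and shows that multiple messages improve on a single message by a constant factor. A second moment bound valid for all the schemes then reduces age minimization to computation time minimization, up to $o(1/n)$.

\end{document}
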